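# Safe Learning of PDDL Domains with Arbitrary Conditional Effects under Unknown Symmetric Sensor Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned action model is safe if every action it permits is really applicable and has exactly the predicted outcome. We study safe learning from noisy logs in which every fluent has its own sensor. Sensor errors are independent, symmetric and constant in rate over time, and the rates are unknown but bounded away from 1/2. Under such noise, PAC learning even one conjunction is impossible.

We prove that this obstacle disappears for deterministic dynamics. For every Boolean transition function and every state distribution, the noisy readings determine the distribution of true transitions, even when they do not determine the error rates. Hence every deterministic propositional domain can be learned safely, with high probability, from a number of trajectories singly exponential in the number of fluents. For the domains handled by Conditional-SAM, with conjunctive antecedents of fixed size $n$, we obtain polynomial time and sample complexity. If each action also has a bounded number of effects, we show that the optimal exponent of the number of fluents is $2n+2$, twice the noise-free exponent.

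## 1 Introduction

A planner is only as reliable as its action model. When the model is learned from logs and failures are costly, one wants it to be *safe*, so that its plans behave as predicted (Stern and Juba 2017; Juba, Le, and Stern 2021). Mordoch, Scala, Stern, and Juba (2024) brought conditional effects into this framework. Their Conditional-SAM algorithm uses $O(|A||F|^{n+1}/\epsilon)$ trajectories for actions $A$, fluents $F$ and antecedents of fixed size $n$. It assumes complete, noise-free logs, and they leave the removal of this assumption open.

A single misreading can destroy safety. In their medical example, a drug causes a reaction in patients with a rare blood type. One record that wrongly assigns this blood type to a patient with no reaction eliminates the real antecedent. Counting such records does not settle the matter, since deciding whether they are all misreadings seems to require the error rate. When error rates are unknown and differ between attributes, Goldman and Sloan (1995) showed that conjunctions cannot be PAC learned from any amount of data.

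STRIPS domains offer a way out. An action either preserves a fluent or sets it to a constant, so the readings of that fluent expose its error rate. With conditional effects, the new value of every fluent may depend on other unreliable readings, and the rates can be undetermined.

Our central result (Theorem 2) is that determinism alone identifies the true transitions. It needs no assumption on the effects or on the state distribution. We obtain the following results for independent, symmetric, time-invariant sensors that beat chance by a known constant margin, and for plans of length at most $H$. Logarithmic factors are omitted.

| Domains | Trajectories | Result |
|---|---|---|
| All deterministic propositional domains | $2^{O(\lvert F\rvert)}\lvert A\rvert H^2/\epsilon^2$ | Theorem 4(i) |
| Conditional-SAM domains with fixed $n$ | $\lvert A\rvert\,\mathrm{poly}(\lvert F\rvert H/\epsilon)$, in polynomial time | Theorem 6 |
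| The same, with boundedly many effects per action | $\lvert A\rvert H^2\lvert F\rvert^{2n+2}/\epsilon^2$, in polynomial time | Theorem 4(ii) |

Theorem 5 shows that the exponential growth in the first row, the exponent $2n+2$ in the last, and the factor $1/\epsilon^2$ in both are necessary, even when the rates are known. Without symmetry or time invariance, safe learning is impossible (Proposition 11). Since the data are noisy, our models are safe with probability $1-\delta$ over the logs. On that event, safety holds for all problems and plans.

## 2 Preliminaries

A domain has a set $F$ of fluents with values in $\{-1,+1\}$ and a set $A$ of actions. An action has a precondition and a set of effects $(c,l)$. Applying it makes the result literal $l$ true if the antecedent $c$ holds, and leaves the remaining fluents unchanged. Effects that fire together do not conflict. Unless stated otherwise, preconditions and antecedents are arbitrary Boolean formulas, so every deterministic transition function can be expressed.

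**Definition 1 (Safety).** An action model is *safe* if, whenever it permits an action in a state, the action is really applicable there and its real successor is the predicted one.

### Problem Definition and Assumptions

Let $\mathcal D$ be an unknown distribution over problems paired with valid plans of length at most $H$. The learner receives $m$ independent executions. It sees the action names exactly, and it sees a *reading* of each fluent in each state. It *succeeds* if, with probability at least $1-\delta$, its model is safe and admits a plan for a $1-\epsilon$ fraction of the problems under $\mathcal D$.

**Assumption 1 (Sensors).** Given the true trajectory, the readings are independent and lie in $[-1,1]$. A reading of a fluent $f$ with value $x$ has mean $\theta^*_f x$. The *reliabilities* $\theta^*_f\in[\gamma,1]$ are unknown, and $\gamma>0$ is a known constant.

This covers missing values as well as errors. A sensor that returns $0$ with probability $r$, and otherwise errs with probability $p$, has reliability $(1-r)(1-2p)$.

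Assumption 1 holds everywhere except in Section 7. The next assumption describes the domains of Mordoch et al. (2024) and is used only where it is named.

**Assumption 2 (Conditional-SAM domains).** Preconditions are conjunctions of literals. Each literal is the result of at most one effect of each action. Antecedents are conjunctions of at most $n$ literals, for a known $n\ge1$.

**Samples.** From each trajectory we keep the step at a uniformly random time in $\{1,\dots,H\}$, if there is one. Let $p_a$ be the probability of keeping a step with action $a$, and let $\mu_a$ be the conditional distribution of its true transition. Let $m_a$ be the number of such steps kept.

**Moments.** A transition has two *coordinates* for each fluent: $f$ before the action and $f'$ after it. For a set $R$ of coordinates, write
$$\hat\mu(R)=\mathbb E_\mu\prod_{i\in R}x_i,\qquad \theta^R=\prod_{i\in R}\theta_i .$$
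Both coordinates of a fluent share its reliability. The product of the readings in $R$ has mean
$$M(R)=(\theta^*)^R\hat\mu_a(R).$$
We write $\tilde M(R)$ for its empirical mean over the $m_a$ samples.

## 3 Approach

Conditional-SAM draws conclusions from the events it observes. We draw the same conclusions from events that are certified to have positive probability.

### From Certified Patterns to a Model

A *pattern* is a conjunction of literals over coordinates.

**Definition 2.** Fix a family of patterns. A subfamily, whose members we call *certified*, is *$\beta$-accurate* for $a$ if it contains every pattern of $\mu_a$-mass greater than $\beta$ and none of mass zero.

We use two constructions.

The **table model** uses complete transitions as patterns and permits exactly the certified ones.

The **compact model** is for Assumption 2 and follows the model builder of Conditional-SAM. Its patterns are
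$$p,\qquad p\wedge\neg l\wedge l',\qquad c\wedge\neg l\wedge\neg l',$$
where $p$ and $l$ are literals and $c$ is a conjunction of at most $n$ literals. Contradictory patterns are never certified. Define
$$\mathit{Ante}_l=\bigwedge\{\neg p:\ p\wedge\neg l\wedge l'\text{ is not certified}\},$$
$$\mathit{NotAnte}_l=\bigwedge\{\neg c:\ c\wedge\neg l\wedge\neg l'\text{ is not certified}\}.$$
The effects are $(\mathit{Ante}_l,l)$ for all $l$. The precondition is
$$\bigwedge\{\neg p: p\text{ is not certified}\}\ \wedge\ \bigwedge_l(l\vee\mathit{Ante}_l\vee\mathit{NotAnte}_l).$$

**Lemma 1.** If the certified patterns are $\beta$-accurate, the learned action is safe, and the transitions it forbids have $\mu_a$-mass at most $N\beta$. Here $N=2^{|F|}$ for the table model, and $N=O_n(|F|^{n+1})$ for the compact model under Assumption 2.

*Proof.* In the table model every certified transition is real, and at most $2^{|F|}$ transitions have positive mass.

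Suppose the compact model permits $a$ in $s$. Every literal of $s$ is certified, so none contradicts the real precondition. Thus $a$ is applicable. Since $\mathit{Ante}_l$ contains $\neg l$, it remains to consider literals $l$ that are false in $s$.

If $\mathit{Ante}_l$ holds, then $p\wedge\neg l\wedge l'$ has positive mass for every literal $p$ of $s$. So a real effect with result $l$ exists, and no literal of $s$ contradicts its antecedent. It therefore fires.

Otherwise $\mathit{NotAnte}_l$ holds. If a real antecedent $c$ for $l$ held in $s$, the zero-mass pattern $c\wedge\neg l\wedge\neg l'$ would be certified. So $l$ stays false. The prediction is correct in both cases.

Finally, a real transition is permitted whenever all the patterns it satisfies are certified. A union bound over the uncertified patterns gives $N\beta$. ∎

### Noisy Readings Determine the True Transitions

Dividing $\tilde M(R)$ by $(\theta^*)^R$ would estimate the true moments, and hence the mass of every pattern. The difficulty is that $\theta^*$ may be impossible to learn.

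**Example 1.** An action swaps two independent uniform fluents $f$ and $g$, using antecedents of size one. All the moments $M(R)$ depend only on the product $\theta^*_f\theta^*_g$.

**Definition 3.** A *world* on a set $B$ of fluents is a pair $(\mu,\theta)$. Here $\mu$ is a distribution over pairs $(s,T(s))$ for some map $T:\{\pm1\}^B\to\{\pm1\}^B$, and $\theta\in[\gamma,1]^B$. Its *observed moments* are $\theta^R\hat\mu(R)$.

**Theorem 2 (Identifiability).** Suppose the observed moments of two worlds $(\mu,\theta)$ and $(\nu,\eta)$ on the same $d$ fluents differ by at most $\xi$. Then every event $E$ satisfies
$$|\mu(E)-\nu(E)|\le K_d\,\xi,\qquad K_d=\frac{11}{\gamma}\Big(\frac{8}{\gamma^2}\Big)^d .$$

The idea is to predict part of the next state using one world's dynamics, and the rest using the other's. The success probabilities satisfy a cycle of inequalities, all of which must be nearly tight. This forces the two predictions to succeed together essentially only when no noise occurs.

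*Proof.* Let $T$ and $\tilde T$ be the maps of $\mu$ and $\nu$. Let $U=\{f:\theta_f<\eta_f\}$, and let $V$ be its complement. Two experiments produce a pair $(z,z')$.

1. Draw from $\mu$. For $f\in U$, flip $f$ and $f'$ independently with probability $(1-\theta_f/\eta_f)/2$.
2. Draw from $\nu$. For $f\in V$, flip $f$ and $f'$ independently with probability $(1-\eta_f/\theta_f)/2$.

The moments of each experiment are the observed moments of its world divided by $\prod_{i\in R}\max(\theta_i,\eta_i)$. They therefore differ by at most $\gamma^{-2d}\xi$. By Parseval's identity and Cauchy–Schwarz, the laws $P_1,P_2$ of $(z,z')$ differ on any event by at most
$$e=(2/\gamma^2)^d\xi .$$

Let $u$ and $v$ be the probabilities that a given state is left unflipped in experiments 1 and 2. Both are at least $2^{-d}$. Any specific nonempty set of flips has probability at most $bu$ or $bv$ respectively, where $b=(1-\gamma)/(1+\gamma)$. Define
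$$G_1=\{z'_V=T(z)_V\},\qquad G_2=\{z'_U=\tilde T(z)_U\}.$$

In experiment 1, $G_1$ holds whenever the first state is unflipped, so $P_1(G_1)\ge u$. Given $s$ and $z$, the event $G_2$ requires one specific set of flips in the second state, so $P_1(G_2)\le u$. Symmetrically, $P_2(G_2)\ge v$ and $P_2(G_1)\le v$. Hence
$$u\le P_1(G_1)\le P_2(G_1)+e\le v+e\le P_2(G_2)+e\le P_1(G_2)+2e\le u+2e. \tag{1}$$
In particular, $|u-v|\le e$.

Consider experiment 1. By (1), $G_1$ differs from the event "the first state is unflipped" with probability at most $2e$.

Let $J$ be the event that the set of flips required by $G_2$ is nonempty. Then
$$u-2e\le P_1(G_2)\le u-(1-b)u\Pr(J).$$
Outside $J$, the event $G_2$ coincides with "the second state is unflipped". So these two events differ with probability at most
$$(1+b)u\Pr(J)\le 2e\,\frac{1+b}{1-b}=\frac{2e}{\gamma}.$$

Thus $G_1\cap G_2$ differs from "nothing is flipped" with probability at most $4e/\gamma$. The latter event has probability $u^2$ and is independent of $s$. Therefore
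$$|P_1(E\cap G_1\cap G_2)-u^2\mu(E)|\le4e/\gamma .$$
The same holds for $P_2$ and $v^2\nu(E)$. Since $|u^2-v^2|\le2e$, we obtain $u^2|\mu(E)-\nu(E)|\le11e/\gamma$. Using $u^2\ge4^{-d}$ completes the proof. ∎

### The Certification Algorithm

Suppose the effects of an action mention at most $\ell$ fluents in total, counting antecedents and results. The learner knows $\ell$ but not which fluents these are. The choice $\ell=|F|$ is always valid. Let $d$ be the smaller of $|F|$ and $2\ell$ plus the largest number of fluents in a pattern.

**Algorithm 1** (input: $\tilde M$ and an accuracy $\xi$).

1. Say that a world *fits* if its observed moments are within $2\xi$ of $\tilde M$ and its reliabilities lie on the grid of spacing $\xi/(2d)$ starting at $\gamma$.
2. Set $\beta=3K_d\xi$.
3. Certify a pattern on fluents $Q$ if there is a set $B_1$ such that, for every set $B_2$, some fitting world on $Q\cup B_1\cup B_2$ gives the pattern mass greater than $\beta$. Both $B_1$ and $B_2$ range over sets of at most $\ell$ fluents.

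**Lemma 3.** If $|\tilde M(R)-M(R)|\le\xi$ whenever $R$ involves at most $d$ fluents, the output of Algorithm 1 is $\beta$-accurate.

*Proof.* Let $B^*$ be the set of fluents mentioned by the real effects. On any superset of $B^*$, the marginal of $\mu_a$ and the vector $\theta^*$ form a world. After $\theta^*$ is rounded down to the grid, this world fits. Taking $B_1=B^*$ therefore certifies every pattern of mass greater than $\beta$.

Conversely, take $B_2=B^*$. Every fitting world then has observed moments within $3\xi$ of those of the true world. By Theorem 2, it gives mass at most $\beta$ to a pattern of true mass zero. ∎

## 4 Theoretical Analysis

We first bound the number of trajectories that Algorithm 1 needs, and then give a lower bound for all learners.

**Theorem 4.** Under Assumption 1, the following numbers of trajectories suffice for success.

(i) For arbitrary deterministic domains,
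$$m=2^{O_\gamma(|F|)}\,\frac{|A|H^2}{\epsilon^2}\ln\frac{2|A|}{\delta}.$$

(ii) Under Assumption 2, if the effects of each action mention at most $\ell$ fluents,
$$m=O_{n,\ell,\gamma}\Big(\frac{|A|H^2|F|^{2n+2}}{\epsilon^2}\ln\frac{2|F||A|}{\delta}\Big).$$
In this case the running time is polynomial for fixed $n,\ell,\gamma$.

*Proof.* Use the table model in (i) and the compact model in (ii). Disable any action with no samples. Let $N_0$ be the number of moments used per action, and put
$$\Lambda=\ln(4N_0|A|/\delta),\qquad \xi_a=\sqrt{2\Lambda/m_a}.$$
By Hoeffding's inequality, with probability at least $1-\delta/2$ all moments of every action $a$ are estimated within $\xi_a$. Lemmas 1 and 3 then give safety.

Call $a$ *frequent* if $p_a\ge\epsilon/(2H|A|)$. Suppose $m\ge16H|A|\epsilon^{-1}\ln(2|A|/\delta)$. By a Chernoff bound, with probability at least $1-\delta/2$ every frequent action has $m_a\ge mp_a/2$. A union bound over time steps shows that a fresh plan from $\mathcal D$ contains a forbidden step with probability at most
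$$\frac\epsilon2+H\sum_{a\text{ frequent}}p_aN\cdot3K_d\xi_a\ \le\ \frac\epsilon2+6HNK_d\sqrt{|A|\Lambda/m}. \tag{2}$$
Thus $m\ge144|A|H^2N^2K_d^2\Lambda/\epsilon^2$ suffices.

In (i) we have $d=|F|$, $N=2^{|F|}$ and $N_0=4^{|F|}$. In (ii) we have $d\le n+1+2\ell$, $N=O_n(|F|^{n+1})$ and $N_0\le(2|F|+1)^{2d}$.

For constant $d$, each test in Algorithm 1 enumerates constantly many maps and polynomially many grid vectors. For each choice it solves a linear program of constant dimension. ∎

The lower bound modifies the hard domain of Mordoch et al. (2024). We add a common initial state whose misreadings resemble all the rare states. An event of probability $p$ can then be detected only with order $1/p^2$ samples.

**Theorem 5.** Let $k=\lfloor|F|/3\rfloor$, $1\le n\le k$, $|A|\le k$ and $\epsilon,\delta\le1/8$. Any learner that succeeds on all domains satisfying Assumption 2 needs
$$m\ \ge\ \frac{|A|\,k^2\binom kn^2}{64\,(7/3)^{2n+2}\,\epsilon^2}.$$
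This holds even if $H=1$, $\ell=n+2$, and every sensor is known to flip its value with probability $1/4$.

*Proof.* Take $k$ flag fluents, $k$ guard fluents, and a goal fluent $g_i$ for each action $a_i$. Any remaining fluents are always false. In the base domain, $a_i$ has no precondition and only makes $g_i$ true. Every problem starts with all goal fluents false and asks for one specified $g_i$ to be the only true goal fluent. Its plan is $a_i$.

A *rare* problem $z=(i,X,j)$ starts with exactly the $n$ flags in $X$ true and exactly guard $j$ false. There are $N_1=|A|k\binom kn$ rare problems, each of probability $p=4\epsilon/N_1$. The *common* problem for $i$ starts with all flags false and all guards true. It has probability $(1-4\epsilon)/|A|\ge1/(2|A|)$.

For each $z$, define an alternative instance. Give $a_i$ the extra effect $(\bigwedge X,j)$, and move the probability of $z$ to the common problem for $i$. The extra effect changes none of the remaining trajectories.

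Let $E_z$ be the event that the learned model permits $a_i$ in the initial state of $z$ and predicts the base successor. A safe model for the base domain can solve $z$ only if $E_z$ holds. Success requires solving at least $3/4$ of the rare problems. So some $z$ has $\Pr(E_z)\ge21/32$ in the base instance. In the alternative for that $z$, the event $E_z$ violates safety, so it has probability at most $1/8$.

Let $P_0$ and $P_z$ be the laws of one noisy trajectory in these two instances. Pinsker's inequality gives $m\,\mathrm{KL}(P_z\|P_0)\ge1/2$.

The rare and common transitions differ in $2n+2$ coordinates. Each contributes a factor $7/3$ to one plus the $\chi^2$ divergence between their readings. Hence
$$\mathrm{KL}(P_z\|P_0)\le\chi^2(P_z\|P_0)\le2|A|\,p^2\,(7/3)^{2n+2}.$$
Substituting $p$ gives the bound. ∎

In the range of Theorem 5, with $n$, $H$, $\ell\ge n+2$ and $\gamma\le1/2$ fixed, Theorem 4(ii) is optimal up to its logarithm. Not knowing the rates thus costs at most a logarithmic factor there. Taking $n=\lfloor k/2\rfloor$ gives a lower bound of $2^{\Omega(|F|)}|A|/\epsilon^2$ for the setting of Theorem 4(i).

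## 5 Learning Actions with Many Effects

Algorithm 1 is exponential in $\ell$, which can be large, for example after universal effects are grounded. We now remove the bound on $\ell$.

**Theorem 6.** For every $n$ and $\gamma$ there is a constant $c$ such that, under Assumptions 1 and 2, a polynomial-time learner succeeds with
$$m=|A|\,(2|F|H/\epsilon)^{c}\,\ln(2|A|/\delta)$$
trajectories.

Our proof does not give an explicit value of $c$. The following example shows why information must travel across the whole domain.

**Example 2.** An action makes $f_1$ true and copies $f_i$ to $f_{i+1}$ for every $i<d$. The fluents are initially independent, and $f_1,\dots,f_{d-1}$ are uniform. To decide whether $f_d$ is ever initially true, we need $\theta^*_d$. The readings reveal $\theta^*_1$ and the products $\theta^*_i\theta^*_{i+1}$, so every link of the chain is needed.

We propagate constraints along such chains and prove that errors do not grow exponentially on the way.

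### The Propagation Algorithm

Fix an action. A *rule* for a fluent $g$ is a pair $(c^+,c^-)$. Each component is either *false* or a consistent conjunction of at most $n$ literals on fluents other than $g$. A distribution *obeys* the rule if $g$ changes exactly when $g=-1$ and $c^+$ holds, or $g=+1$ and $c^-$ holds. Under Assumption 2, $\mu_a$ obeys a *true rule* for every $g$.

Let $k=5n+5$. We assume that $|\tilde M(R)-M(R)|\le\xi/2$ for all $|R|\le k$.

**Algorithm 2** (input: $\tilde M$, $\xi$ and $\beta$).

1. Give each fluent every *label* consisting of a rule and a reliability on the grid of spacing $\xi/(2k)$ starting at $\gamma$.
2. While possible, delete a label of a fluent $g$ that has no explanation for some set $Q$ of at most $3n+3$ coordinates. Let $S$ consist of $Q$, $g$, $g'$ and the fluents of the label's rule. An *explanation* is a distribution $\nu$ on $\{\pm1\}^S$ and a vector $\eta$ such that:
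   - $\nu$ obeys the rule;
   - $\eta_g=\eta_{g'}$ is the label's reliability;
   - every other $\eta_i$ is the reliability of a surviving label of the corresponding fluent;
   - $|\eta^R\hat\nu(R)-\tilde M(R)|\le\xi$ for all $R\subseteq S$.
3. Let $\underline\theta_f$ be the smallest surviving reliability of $f$. Certify the compact-model pattern $\{x_i=y_i:i\in Q\}$ if
$$2^{-|Q|}\sum_{R\subseteq Q}y^R\,\tilde M(R)/\underline\theta^R>\beta/2. \tag{3}$$

For fixed $\eta$, finding an explanation is a linear program of constant dimension. The running time is therefore polynomial in $|F|$ and $1/\xi$.

The true rules with rounded-down true reliabilities explain one another, so these labels are never deleted. In particular, $\underline\theta\le\theta^*$.

### Comparing Two Explanations

Fix a rule for $g$, and a set $S$ of at most $k$ coordinates containing $g$, $g'$ and the fluents of the rule. A *local pair* consists of distributions $\mu,\nu$ on $\{\pm1\}^S$ and vectors $\theta,\eta\in[\gamma,1]^S$, such that $\mu$ obeys the rule and $\theta_g=\theta_{g'}\ge\eta_g=\eta_{g'}$. Define
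$$\lambda_i=\frac{|\theta_i-\eta_i|}{\theta_i+\eta_i},\qquad\lambda=\lambda_g,\qquad \mathsf m(R)=\theta^R\hat\mu(R),\qquad e=\max_R|\mathsf m(R)-\eta^R\hat\nu(R)|.$$

Order the literals of $c^+$. For $f$ in $c^+$, let $q_f$ be the $\mu$-probability that $g=-1$ and the first false literal is the one on $f$. Let $O$ be the set of fluents that occur in $c^+$ and $c^-$ with opposite signs.

Part (a) of the next lemma bounds the disagreement about $g$ by an average of the disagreements about its antecedent. Part (c) describes the case of equality.

**Lemma 7.** Suppose $e=0$ and $\lambda>0$.

(a) $\sum_fq_f\ge\lambda^2/4$ and $\sum_fq_f(\lambda_f-\lambda)\ge0$.

(b) For every $f$ in the rule, $\mathsf m(R\cup\{f\})\ne0$ for some $R\subseteq\{g,g'\}$.

(c) Suppose also that $\lambda_f\le\lambda$ for every $f$ in the rule. Then $O\neq\emptyset$, and $|\mathsf m(\{f,g'\})|\ge2\gamma^2q_f$ for every $f$ in $c^+$. Moreover:

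- If $O=\{f\}$, then $|\hat\mu(\{f,g'\})|=|\hat\nu(\{f,g'\})|=1$, and $\mathsf m(R)=0$ whenever $R$ contains exactly one of $f$ and $g'$.
- If $|O|\ge2$, then $\mathsf m(\{g,i\})=0$ for every $i\notin O\cup\{g,g'\}$.

*Proof.* Let $U=\{i:\theta_i<\eta_i\}$. As in Theorem 2, dividing out the common noise gives a distribution $\rho$ with two descriptions. It arises from $\mu$ by flipping each $i\in U$ with odds $\lambda_i$. It also arises from $\nu$ by flipping each $i\notin U$ with odds $\lambda_i$. The second description shows that
$$\text{flipping $g$ or $g'$ multiplies the $\rho$-mass of a point by a factor in }[\lambda,1/\lambda]. \tag{4}$$

It also shows that every value of $(g,g')$ has $\rho$-mass at least $(\lambda/(1+\lambda))^2\ge\lambda^2/4$. Since $g,g'\notin U$, these are also the $\mu$-masses. Thus neither antecedent is *false*, and the first claim of (a) follows. Every fluent of the rule is constant given one of these four values, which proves (b).

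*The averaging inequality.* Let $C_+$ and $C_-$ be the fluents of $c^+$ and $c^-$ that lie in $U$. A literal of $c^+$ outside $U$ is almost surely true given $g=-1$. Otherwise $g'$ would be constant on a $\rho$-positive event that does not involve $g'$, contrary to (4). The same holds for $c^-$ given $g=+1$.

Let $z$ assign the coordinates outside $C_+\cup\{g,g'\}$. Draw from $\mu$ and apply the flips on $U\setminus C_+$. Let $w_J(z)$ be the probability that $g=-1$, the false literals of $c^+$ are those on $J\subseteq C_+$, and the other coordinates equal $z$.

Write $\lambda^J=\prod_{f\in J}\lambda_f$. Take a point $x$ with $g=-1$ and other coordinates $z$, whose false literals in $C_+$ are those on $I$. For a constant $K>0$,
$$\rho(x,g'{=}{+1})=K\lambda^Iw_\emptyset(z),\qquad \rho(x,g'{=}{-1})=K\sum_{J\ne\emptyset}\lambda^{I\triangle J}w_J(z). \tag{5}$$
Applying (4) at $I=\emptyset$ and at $I=C_+$ gives
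$$\sum_{J\neq\emptyset}\frac{\lambda^J}{\lambda}\,w_J(z)\ \ge\ w_\emptyset(z)\ \ge\ \sum_{J\ne\emptyset}\frac{\lambda}{\lambda^J}\,w_J(z). \tag{6}$$
If $f$ is the first element of $J$, then
$$\frac{\lambda^J}{\lambda}-\frac{\lambda}{\lambda^J}\le\frac{2(\lambda^J-\lambda)}{\lambda}\le\frac{2(\lambda_f-\lambda)}{\lambda}.$$
Subtracting the outer terms of (6) and summing over $z$ completes (a).

*The case of equality.* Assume the hypothesis of (c). For nonempty $J$, (6) now forces $w_J=0$ unless $J=\{f\}$ and $\lambda_f=\lambda$. It also gives
$$w_\emptyset(z)=\sum_fw_{\{f\}}(z). \tag{7}$$
Call $f$ a *pivot* of $c^+$ if $w_{\{f\}}$ is not identically zero. There is at least one. The same statements hold for $c^-$ with $g=+1$.

We show that every pivot lies in $O$. Let $E$ be the event that the literals of $c^-$ on $C_-$ are true. The analogues of (5) and (7) for $c^-$ give
$$\rho(x,g'{=}{+1})=\lambda\,\rho(x,g'{=}{-1}) \tag{8}$$
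for every $x\in E$ with $g=+1$.

In the second description of $\rho$, equality (8) means that $(x,g'{=}{+1})$ has mass zero just before $g'$ is flipped. That description never flips $C_-$, and it flips $g$ with positive probability. So $\nu(E,\,g'{=}{+1})=0$. Consequently (8) also holds for $x\in E$ with $g=-1$.

For such $x$, equations (5) and (8) give
$$w_\emptyset(z)=\sum_{f\in I}w_{\{f\}}(z)+\lambda^2\sum_{f\notin I}w_{\{f\}}(z).$$
Comparing with (7), we get $w_{\{f\}}(z)=0$ for all $f\notin I$.

Suppose a pivot $f$ of $c^+$ is not in $O$, and choose $z$ with $w_{\{f\}}(z)>0$. Changing $z$ on coordinates in $U$ preserves positivity, so we may make the literals of $c^-$ on $C_-\setminus C_+$ true. Since $f\notin O$, this $z$ extends to some $x\in E$ with $f\notin I$. That is a contradiction. By symmetry, the pivots of $c^-$ lie in $O$ too.

Also $O\subseteq U$. A fluent in $O\setminus U$ would determine $g$ under $\rho$, contrary to (4).

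*Conclusion.* Rename signs so that $c^+$ is positive on $O$. Now let $z$ assign the coordinates outside $O\cup\{g,g'\}$, after the flips on $U\setminus O$. Equation (7) persists, because the literals on $C_+\setminus O$ are almost surely true before flipping. There are therefore functions $w,\bar w$ such that the mass at $z$ splits as follows.

| $g$ | Values on $O$ | $g'$ | Mass |
|---|---|---|---|
| $-1$ | all $+1$ | $+1$ | $w(z)$ |
| $-1$ | exactly one $-1$, at a pivot of $c^+$ | $-1$ | $w(z)$ |
| $+1$ | all $-1$ | $-1$ | $\bar w(z)$ |
| $+1$ | exactly one $+1$, at a pivot of $c^-$ | $+1$ | $\bar w(z)$ |

For $f\in O$, the first two rows contribute $2q_f$ to $\hat\mu(\{f,g'\})$, and the last two contribute a nonnegative amount. For $f\notin O$ we have $q_f=0$. This proves the bound on $\mathsf m(\{f,g'\})$.

If $O=\{f\}$, the table shows that $g'=f$ and that $f$ is uniform given $(g,z)$. Since $f\in U$ and $\lambda_f=\lambda$, we also have $\theta_f\theta_g=\eta_f\eta_g$. This proves the first case.

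If $|O|\ge2$, apply (4) to $g$ at the point where all of $O$ is $+1$, summing over $g'$. This gives
$$\lambda^O(1+1/\lambda)\,\bar w(z)\ge\lambda(1+\lambda)\,w(z).$$
Since $\lambda^O\le\lambda^2$, we get $\bar w\ge w$. By symmetry $w=\bar w$, so $g$ is uniform given $z$. ∎

To allow $e>0$ we use the **Łojasiewicz inequality** (Bochnak, Coste, and Roy 1998, Corollary 2.6.7). If $\varphi$ and $\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|\le C|\varphi|^\kappa$ for some $C,\kappa>0$.

Let the *excess* $t$ be the largest of $0$ and the values $\lambda_f-\lambda$ for $f$ in the rule. Let the *defect* $\Delta$ be the largest amount by which an equation or inequality concluded in Lemma 7(c) fails. Set $\Delta=1$ if $O=\emptyset$.

**Lemma 8.** There is a function $\omega(x)=Cx^\kappa$, with $C,\kappa>0$ depending only on $n$ and $\gamma$, such that every local pair satisfies:

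(A) $\sum_fq_f\ge\lambda^2/4-\omega(e)$ and $\sum_fq_f(\lambda_f-\lambda)\ge-\omega(e)$.

(B) $\lambda\le\omega\big(e+\sum_{R\subseteq\{g,g'\}}|\mathsf m(R\cup\{f\})|\big)$ for every $f$ in the rule.

(C) $\lambda\Delta\le\omega(e+t)$.

*Proof.* For fixed $S$ and a fixed rule, the local pairs form a compact semialgebraic set. All the quantities above are continuous and semialgebraic on it. Each inequality holds when the argument of $\omega$ is zero: trivially if $\lambda=0$, and by Lemma 7 otherwise. Apply the Łojasiewicz inequality to each violation. Up to renaming there are finitely many choices of $S$ and the rule, and all arguments are bounded, so one $\omega$ serves for all of them. ∎

### From Local to Global Accuracy

We follow a large disagreement backward through the antecedents. It cannot shrink much, so the walk closes a cycle. Lemma 8 forces the cycle to consist of copies of uniform bits, as in Example 1, and such cycles do not harm certification.

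**Lemma 9.** There is a constant $c_1$, depending only on $n$ and $\gamma$, such that for every $\beta\in(0,1)$ the output of Algorithm 2 with $\xi=(\beta/(2|F|))^{c_1}$ is $\beta$-accurate.

*Proof.* Let $\tau$ be a sufficiently small constant multiple of $\beta$, and put $h=\tau^2/(128n|F|)$. Choose $\alpha$, $\sigma$ and $\xi$, in this order, so that
$$\alpha\le\gamma^2h/4,\qquad \omega(13\alpha)<\tau/2,$$
$$\sigma\le\tau/2,\qquad\omega(2\sigma)\le\alpha\tau/2,$$
$$2\xi\le\min(\alpha,\sigma),\qquad\omega(2\xi)<\tau^2\sigma/(64|F|).$$
Each can be taken to be a fixed power of $\beta/(2|F|)$.

*Step 1: local pairs.* Let $D_g$ be the maximum of $|\eta-\theta^*_g|/(\eta+\theta^*_g)$ over the surviving reliabilities $\eta$ of $g$. For each $g$ with $D_g\ge\tau/2$, fix a maximizing label.

Take any set of at most $n+3$ coordinates, add the fluents of the true rule for $g$, and consider an explanation of the label for this set. The explanation and the true marginal form a local pair, in one of two ways.

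- If $\eta<\theta^*_g$, the true marginal plays the role of $\mu$, and we use the true rule.
- Otherwise the explanation plays the role of $\mu$, and we use the label's rule.

We call the rule used the *critical rule* of $g$. It does not depend on the chosen coordinates. All these pairs satisfy
$$\lambda=D_g,\qquad\lambda_f\le D_f,\qquad e\le2\xi,\qquad|\mathsf m(R)-M(R)|\le2\xi .$$

*Step 2: choosing a parent.* If some $f$ in the critical rule has $D_f>D_g+\sigma$, set $\pi(g)=f$.

Otherwise call $g$ *tight*. By (C), all the pairs for $g$ have $\Delta\le\alpha$. In any one of them, (A) gives $\sum_fq_f\ge\tau^2/32$. Some $f$ must have both $q_f\ge h$ and $\lambda_f\ge\lambda-\sigma/|F|$, since otherwise
$$\sum_fq_f(\lambda_f-\lambda)\le nh\sigma-\Big(\frac{\tau^2}{32}-nh\Big)\frac{\sigma}{|F|}\le-\frac{\tau^2\sigma}{64|F|},$$
contrary to (A). Set $\pi(g)=f$. Then
$$D_{\pi(g)}\ge D_g-\sigma/|F|,\qquad |M(\{\pi(g),g'\})|\ge2\gamma^2h-2\alpha>2\alpha. \tag{9}$$

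*Step 3: cycles consist of copies.* Start at any $g_0$ with $D_{g_0}\ge\tau$ and iterate $\pi$. For $|F|$ steps, $D$ stays at least $\tau-\sigma\ge\tau/2$. So the walk is well defined and reaches a cycle $Z$.

Every member of $Z$ is tight. Otherwise one step would increase $D$ by more than $\sigma$, while the other steps together decrease it by less than $\sigma$.

Let $g\in Z$, and let $j\in Z$ satisfy $\pi(j)=g$. Then $j\ne g$, since a rule does not mention its own fluent. Consider the set $O$ of the critical rule of $g$. It is nonempty because $\Delta<1$. If $|O|\ge2$, a local pair containing $j'$ gives $|M(\{g,j'\})|\le2\alpha$, contrary to (9) for $j$.

Hence $O=\{f\}$ for some $f$. Since $\Delta\le\alpha$,
$$|\hat\mu_a(\{f,g'\})|\ge1-\alpha\qquad\text{and}\qquad|M(R)|\le2\alpha \tag{10}$$
for every $R$ of size at most $n+3$ that contains exactly one of $f$ and $g'$. By (9), $f=\pi(g)$.

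*Step 4: the walk starts on its cycle.* Suppose not, and let $j$ be the last fluent of the walk outside $Z$. Then $\pi(j)=\pi(g)=f$ for some $g\in Z$ with $g\ne j$. For $R\subseteq\{j,j'\}$, the set $R\cup\{f\}$ contains $f$ but not $g'$. By (10) and (B),
$$D_j\le\omega(13\alpha)<\tau/2,$$
which is a contradiction.

*Step 5: certification.* Let $L$ be the union of all the cycles obtained in this way, and let $L'=\{g':g\in L\}$. The pairs $\{\pi(g),g'\}$ for $g\in L$ partition $L\cup L'$ and satisfy (10). Every $f\notin L$ has $D_f<\tau$, so $\theta^*_f/\underline\theta_f=1+O(\tau)$. All constants here depend only on $n$ and $\gamma$.

A pattern has at most $n+2$ coordinates, and at most one of them is primed. It therefore contains at most one whole pair. Its mass is
$$p=2^{-|Q|}\sum_{R\subseteq Q}y^R\hat\mu_a(R).$$
Let $\tilde p$ be the left side of (3), and let $X$ be the part of the sum for $p$ over sets $R$ disjoint from $L\cup L'$. Then $X\ge0$, since it is a positive multiple of a probability. The corresponding part of $\tilde p$ is $X+O(\tau)$. By (10), every set $R$ that splits a pair contributes $O(\tau)$ to both sums.

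If $Q$ contains no whole pair, this gives $\tilde p=p+O(\tau)$.

If $Q$ contains the pair $\{f,g'\}$, put $r=\theta^*_f\theta^*_g/(\underline\theta_f\underline\theta_g)$, which lies in $[1,\gamma^{-2}]$. By (10), the product $x_fx_{g'}$ is constant except with probability at most $\alpha/2$. So, with the same sign in both expressions,
$$p=(1\pm1)X+O(\tau),\qquad\tilde p=(1\pm r)X+O(\tau).$$
With the plus sign, $\tilde p=\frac{1+r}2\,p+O(\tau)$. With the minus sign, $p=O(\tau)$ and $\tilde p\le O(\tau)$.

In every case, for $\tau/\beta$ small enough, $p=0$ implies $\tilde p\le\beta/2$, and $p>\beta$ implies $\tilde p>\beta/2$. ∎

*Proof of Theorem 6.* Put $\beta=\epsilon/(2HN)$, with $N$ as in Lemma 1, and take $\xi$ from Lemma 9. By Hoeffding's inequality, $m_0=O_n(\xi^{-2}\ln(2|F||A|/\delta))$ samples per action give all the required estimates, with total failure probability at most $\delta/2$.

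Disable the actions with fewer than $m_0$ samples. For the others, run Algorithm 2 and build the compact model. Lemmas 1 and 9 give safety.

With $m=O(H|A|m_0/\epsilon)$ trajectories, all frequent actions receive $m_0$ samples, except with probability $\delta/2$. As in (2), a fresh plan is then forbidden with probability at most $\epsilon/2+HN\beta=\epsilon$. ∎

## 6 Learning Lifted Action Models

For lifted domains without quantifiers, the exponential factor in Theorem 4(i) depends only on the size of a schema.

**Corollary 10.** Suppose that the preconditions and effects of each schema mention only atoms over its parameters, and that there are at most $d$ such atoms. Suppose also that each demonstrated action has distinct arguments, and that an atom's reliability depends only on its predicate. Then, under Assumption 1 and for arbitrary Boolean preconditions and antecedents,
$$2^{O_\gamma(d)}|A|H^2\epsilon^{-2}\ln(2|A|/\delta)$$
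trajectories suffice, where $|A|$ counts schemas. The bound does not depend on the number of objects.

*Proof.* Restrict each sampled step to the atoms over its arguments, and rename the arguments as parameters. The steps of a schema are then samples from a single world on at most $d$ fluents, and all other atoms are unchanged. Apply the proof of Theorem 4(i), and require distinct arguments in the learned schemas. ∎

Domains with universal effects are covered after grounding. Theorem 4(i) always applies, and Theorem 6 applies when the grounded domain satisfies Assumption 2.

## 7 Supporting Other Sensors

Neither symmetry nor time invariance can simply be dropped from Assumption 1.

**Proposition 11.** If unknown error rates of at most $1/4$ may depend on the fluent's value, no learner succeeds with $\epsilon<1/4$ and $\delta<1/2$, for any $m$. The same holds if the rates are symmetric but may depend on time.

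*Proof.* One action makes $f$ and $g$ true. The goal is $g$, which is initially false and is read perfectly.

In the first instance, the action requires $\neg f$, and $f$ is always initially false. Its sensor errs with probability $1/4$ when $f$ is false, and never errs otherwise. In the second instance, the action has no precondition, $f$ is initially true with probability $1/4$, and its sensor is perfect.

The logs have the same distribution in both instances. Success in the second requires permitting the action when $f$ is true, which is unsafe in the first. The same logs arise if the first instance has a symmetric sensor with error rate $1/4$ at time $0$ and rate $0$ at time $1$. ∎

## 8 Related Work

The closest work is that of Mordoch et al. (2024). Our compact model and our lower-bound domain are adapted from theirs. Le, Juba, and Stern (2024) learn safe models from partially observed states.

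Several action model learners tolerate noise, including those of Mourão et al. (2012), Grand, Pellier, and Fiorino (2020), and Lamanna and Serafini (2024). Reiter, Gebler, and Geffner (2026) report that random flips lead their learner to unsound models in several domains. Jewett, Solow, and Saisubramanian (2026) learn conditional and quantified effects through exploration. To our knowledge, none of these methods guarantees safety from noisy logs.

In learning theory, Shackelford and Volper (1988) introduced attribute noise with one known rate, and Decatur and Gennaro (1995) handled known, unequal rates. The inversion of noisy statistics in (3) follows that line of work. Goldman and Sloan (1995) handled one unknown rate and proved impossibility for unknown, unequal rates. Cheraghchi et al. (2021) respond to that impossibility by outputting a list of hypotheses, under an independence assumption on the attributes.

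We output one model and allow any state distribution. This is possible because the sensor that reads each input of the transition function also reads one of its outputs. Identifiability results for latent class models, such as those of Allman, Matias, and Rhodes (2009), instead use three conditionally independent views and rank conditions. The deletion loop of Algorithm 2 is a form of arc consistency (Mackworth 1977).

## 9 Conclusions and Future Work

With independent, symmetric, time-invariant sensors that beat chance by a known margin, the true transitions of any deterministic Boolean system can be recovered without knowing the error rates. This yields safe learning for arbitrary conditional effects, and a polynomial-time learner for the Conditional-SAM domains with fixed $n$. When each action has boundedly many effects, noise doubles the optimal exponent of $|F|$, whether or not the rates are known.

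We have not determined the best exponent in Theorem 6 or the optimal dependence on $H$. We also do not know whether Theorem 6 extends to actions with many effects whose antecedents are arbitrary functions of a few fluents. The averaging inequality of Lemma 7 fails for parity conditions, so that case needs a different argument.

## References

Allman, E. S.; Matias, C.; and Rhodes, J. A. 2009. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Cheraghchi, M.; Grigorescu, E.; Juba, B.; Wimmer, K.; and Xie, N. 2021. List learning with attribute noise. In *AISTATS*. arXiv:2006.06850.

Decatur, S. E.; and Gennaro, R. 1995. On learning from noisy and incomplete examples. In *COLT*.

Goldman, S. A.; and Sloan, R. H. 1995. Can PAC learning algorithms tolerate random attribute noise? *Algorithmica* 14.

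Grand, M.; Pellier, D.; and Fiorino, H. 2020. AMLSI: A novel and accurate action model learning algorithm. In *ICAPS KEPS Workshop*.

Jewett, J.; Solow, W.; and Saisubramanian, S. 2026. Learning action models with conditional and quantified effects via uncertainty-guided exploration. arXiv:2608.30955.

Juba, B.; Le, H. S.; and Stern, R. 2021. Safe learning of lifted action models. In *KR*.

Lamanna, L.; and Serafini, L. 2024. Action model learning from noisy traces: A probabilistic approach. In *ICAPS*.

Le, H. S.; Juba, B.; and Stern, R. 2024. Learning safe action models with partial observability. In *AAAI*.

Mackworth, A. K. 1977. Consistency in networks of relations. *Artificial Intelligence* 8.

Mordoch, A.; Scala, E.; Stern, R.; and Juba, B. 2024. Safe learning of PDDL domains with conditional effects: Extended version. arXiv:2403.15251.

Mourão, K.; Zettlemoyer, L.; Petrick, R.; and Steedman, M. 2012. Learning STRIPS operators from noisy and incomplete observations. In *UAI*.

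Reiter, J.; Gebler, J. E.; and Geffner, H. 2026. Differentiable learning of lifted action schemas for classical planning. arXiv:2605.13282.

Shackelford, G.; and Volper, D. 1988. Learning $k$-DNF with noise in the attributes. In *COLT*.

Stern, R.; and Juba, B. 2017. Efficient, safe, and probably approximately complete learning of action models. In *IJCAI*.
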